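# Resisting Forged Tips in Any Known Geography with One Private Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymity protects the citizens who report a criminal, but it also protects the accomplices who file false reports. We measure this cost in the geographic tip model of Pimentel-Alarcón and Solís-Lemus. On a ring of $n$ houses, plain anonymous tips withstand order $n$ times fewer forgeries than signed tips. We close this gap with a two-round scheme, in which each second-round caller names either her suspect or a random decoy and adds one $\varepsilon$-differentially private bit. Suppose that the geography is known, the rounds are independent, the suspiciousness levels of the houses are within a bounded ratio, and $\varepsilon,\Delta\le1$. Then order $\log n/(\varepsilon\lambda\Delta)^2$ tips suffice to find a house that leads by a factor $e^\Delta$, even if a fraction of order $\varepsilon\lambda\Delta$ of the messages is forged. Here $\lambda$ is a minimum cut of the geography. In no geography can a rule be guaranteed to withstand a fraction above order $\lambda\Delta$, even if every tip is signed. The main tool is a new inequality for weighted graphs, with no logarithmic loss.

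**Keywords.** Crowdsourcing; anonymous tips; robust estimation; Luce model; differential privacy; minimum cuts.

## 1 Introduction

A person who reports a criminal organization has good reasons to withhold her name. The organization can call the same hotline, however, and the police cannot tell the calls apart. Geography makes this worse. Citizens only see the houses around them, so two distant suspects must be compared through a long chain of neighborhoods, and a few false tips can tilt the whole chain. Must the police choose between protecting its sources and trusting its conclusions?

Pimentel-Alarcón and Solís-Lemus [1] introduced a model in which each citizen names a house with probability proportional to its suspiciousness times her exposure to it. They proved that the most named house is the right one, even against coordinated liars, if a sufficient majority of the callers favor that house over every other. When citizens only see their surroundings, such a majority does not exist.

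Their model is a Luce choice model. The tally of tips is a sufficient statistic, and maximum likelihood is matrix scaling [2]. For honest pairwise comparisons, accuracy on general graphs has been described through effective resistances and related quantities [3–5]. For corrupted comparisons, Agarwal et al. [6] gave a cut condition for identifiability, and Datar et al. [7] treated Byzantine voters. Both observe the pair behind each outcome, which is the information that an anonymous tip withholds. Manipulation of private counts and histograms has been studied in the local and shuffle models [8, 9]. Our difficulty is that even a nearly correct histogram can point to the wrong house.

In this paper we show that one private bit per caller repairs this. For every known geography, with suspiciousness levels within a bounded ratio and a fixed privacy level, our two-round scheme withstands a constant fraction of the forgeries that the best rule for signed tips can withstand. We also give a one-round version for an unknown tipping prior that is bounded below, at the price of more tips.

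The scheme uses several known devices: randomized response [10], one-bit random projections [11], contrast with a decoy from a known law [12], and Le Cam's one-step correction. Our contribution is the choice of the question behind the bit, and the proof that it loses only a constant. The closest graph results are those of Anari and Oveis Gharan [13], who used hierarchies to study the gap between edge connectivity and effective resistance, and of Alev et al. [14], from whom we borrow the idea of mildly expanding clusters.

**Organization of the Paper.** Section 2 describes the model, the scheme and the results. Section 3 contains the proofs. Section 4 works out three examples, and Section 5 discusses what remains open.

## 2 Model and Main Results

There are $n\ge2$ houses and $m$ citizens. House $v$ has an unknown suspiciousness $p_v=e^{\theta_v}$, and the criminal lives in the most suspicious house $h_\star$. We say that $p$ has *margin* $\Delta$ if $p_{h_\star}\ge e^\Delta p_v$ for all $v\ne h_\star$. We assume that the *spread* $\max p/\min p$ is at most a known $\kappa\ge2$, and we normalize so that $\theta\in[0,\log\kappa]^n$.

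The geography is a known nonnegative $m\times n$ matrix $\mathbf G$ with no zero row. As in [1], citizen $i$ suspects house $v$ with probability

$$\mathbf P_{iv}=\frac{\mathbf G_{iv}p_v}{\sum_u\mathbf G_{iu}p_u}.$$

Tips are collected in two rounds, and all $2m$ suspects are drawn independently. Equivalently, two groups of citizens with the same geography call once each. In each round the police receives an unordered list of $m$ messages. Before it arrives, an adversary who knows $p$ and everything that has happened so far may replace any $\beta m$ of the messages.

Write $\mathbf P_i(S)=\sum_{v\in S}\mathbf P_{iv}$, and define the *bottleneck*

$$\lambda:=\min_{S}\ \frac1m\sum_{i=1}^m\mathbf P_i(S)\,\mathbf P_i(S^c),$$

where $S$ ranges over the nonempty proper subsets of houses. Intuitively, $\lambda$ is the share of citizens who can compare the two sides of the worst division of the city. Taking $S$ to be a single house shows that $\lambda\le1/n$. We write $\lambda_1$ for the bottleneck when $p$ is constant, and $\operatorname{osc}(x):=\max x-\min x$.

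Fix a privacy level $\varepsilon\in(0,1]$ and let $\rho:=\tanh(\varepsilon/2)\ge\varepsilon/3$. To *blur* a sign means to flip it with probability $(1-\rho)/2$. The scheme has three steps.

**First round.** Each citizen names her suspect. From the received frequencies $\hat t$, the police computes

$$\tilde\theta\in\arg\max_{\vartheta\in[0,\log\kappa]^n}\ \langle\hat t,\vartheta\rangle-\frac1m\sum_i\log\sum_v\mathbf G_{iv}e^{\vartheta_v}.$$

Let $\tilde{\mathbf P}$ be the corresponding matrix, and let $w_{uv}:=\frac1m\sum_i\tilde{\mathbf P}_{iu}\tilde{\mathbf P}_{iv}$. The police publishes $\tilde\theta$ and, for each house $v$, a list $\Xi_v$ of *questions*. A question is a function $\xi$ from the houses to $\{\pm1\}$. The lists are given by Theorem 2 below, applied to the graph with capacities $w_{uv}$.

**Second round.** Citizen $i$ draws a decoy from row $i$ of $\tilde{\mathbf P}$, independently of her suspect. A fair coin tells her which of the two houses to name. Call the named house $v$ and the other one $u$. She draws $\xi$ uniformly from $\Xi_v$. Her answer is $\xi(u)$ if $v$ is the suspect, and $-\xi(u)$ if $v$ is the decoy. She blurs the answer to obtain $a$, and sends $(v,\xi,a)$.

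**Decision.** Let $\mathsf E_\xi$ denote the average over $\Xi_v$. For each house $h$, the police finds by linear programming a function $\alpha_h$ of least supremum norm such that

$$\sum_v\mathsf E_\xi\Big[\alpha_h(v,\xi)\sum_u\xi(u)w_{uv}(x_v-x_u)\Big]=x_h-x_1\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

It then selects the house $\hat h$ that maximizes

$$\hat\theta_h:=\tilde\theta_h+\frac2{\rho m}\sum_{\text{messages }(v,\xi,a)}a\,\alpha_h(v,\xi).\tag{2}$$

The named house is distributed like an ordinary anonymous tip under $\theta$ or $\tilde\theta$. Given that house, the question is independent of the caller. The law of $a$ changes by a factor of at most $(1+\rho)/(1-\rho)=e^\varepsilon$, whatever her identity, suspect and decoy.

Our main result says that this one bit suffices.

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model above, let $\Delta\in(0,1]$ and $\delta\in(0,1)$, and suppose*

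$$\lambda\Delta\ \ge\ C\Big(\frac1\varepsilon+\log\kappa\Big)\Big(\beta+\sqrt{\frac{\log(n/\delta)}m}\Big).\tag{3}$$

*Then, against every adversary, $\operatorname{osc}(\hat\theta-\theta)<\Delta$ with probability at least $1-\delta$. On this event, $\hat h=h_\star$ if $p$ has margin $\Delta$.*

Condition (3) has the same form as Theorem 2 of [1]: a gap must exceed the share of liars plus a sampling term. The gap is now $\lambda\Delta$, and it no longer matters whether most citizens can see $h_\star$. Unlike the rule in [1], the scheme uses $\mathbf G$ and $\kappa$. It does not need to know $\beta$, $\Delta$ or $\lambda$.

### 2.1 Choosing the Questions

The questions come from the following inequality.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Consider an undirected graph on $V$ with capacities $c_{uv}\ge0$, all of whose cuts have capacity at least $\lambda>0$. One can compute in polynomial time, for each $v\in V$, a list $\Xi_v$ of $O(|V|^2)$ functions $\xi:V\to\{\pm1\}$ such that*

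$$\operatorname{osc}(x)\ \le\ \frac{C_0}\lambda\sum_{v}\mathsf E_{\xi}\Big|\sum_u\xi(u)\,w_{uv}\,(x_v-x_u)\Big|\tag{4}$$

*for all $x\in\mathbb R^V$ and all weights $w_{uv}\ge0$ with $w_{uv}+w_{vu}\ge c_{uv}$.*

To interpret (4), take $w=c$. With $\xi\equiv1$, the inner sum is the graph Laplacian of $x$, which is what a plain tally measures. The best constant is then half the largest effective resistance, and this can be of order $|V|/\lambda$. With the absolute value inside the sum over $u$, every edge is measured separately, and the best constant is of order $1/\lambda$. Theorem 2 obtains this second constant from one random signed sum per vertex.

### 2.2 Lower Bounds

Tips are *signed* if the police sees who gave each one. The adversary may then change the tips of $\beta m$ citizens per round, but not their names.

We also consider general *$\varepsilon$-private schemes*. In each round of such a scheme, a citizen names her suspect or, with a probability common to all citizens, an independent decoy. She adds a label based on her identity and her data from that round. The number of possible labels is bounded independently of $m$. Given the named house, the law of the label varies by a factor of at most $e^\varepsilon$. The second round may depend on the messages received in the first. Our scheme is of this type, and plain anonymous tips are the case $\varepsilon=0$.

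**Example 1 (the ring).** The houses are $\mathbb Z/n\mathbb Z$. For each $j$, there are $m/n$ citizens who see houses $j$ and $j+1$ equally and see nothing else. Here $\lambda_1=1/(2n)$.

Call $p,p'$ a *$\Delta$-pair* if both have spread at most $2$ and margin $\Delta$, and their most suspicious houses differ. Their bottlenecks are then within a factor $4$ of $\lambda_1$.

**Theorem 3.** *Let $0<\Delta\le1/5$. In each statement, the error occurs under at least one member of the pair, against a suitable adversary.*

*(a) For every $\mathbf G$ there is a $\Delta$-pair such that, if $\beta\ge40\lambda_1\Delta$, every rule errs with probability at least $1/3$, even with signed tips.*

*(b) On the ring with $n\ge10$ there is a $\Delta$-pair such that, if $\beta>(2\varepsilon+4/n)\Delta/n$, every $\varepsilon$-private scheme errs with probability at least $1/3$ for all large $m$.*

*(c) For the pair in (b), every rule errs with probability at least $\frac14e^{-8m\Delta^2/n^2}$, even with signed tips and $\beta=0$.*

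By (a), for fixed $\varepsilon$ and $\kappa$ the share of forgeries allowed by Theorem 1 is optimal up to a constant in every geography. By (b), plain tips can lose a factor of order $n$, and the linear dependence on $\varepsilon$ cannot be improved in general. By (c), for fixed $\varepsilon$ and $\kappa$ the number of tips is optimal on the ring up to a factor $\log n$.

### 2.3 Unknown Tipping Prior

So far the police knows the population of callers, though not who sent which message. Following [1], suppose now that citizens live in $n$ homes and that $\mathbf G$ has one row per home. Each of $m$ independent tips comes from home $i$ with probability $\pi_i$. We let $\pi$ be unknown, so it may depend on where the criminal lives.

Here one round suffices, and no decoys are needed. A caller from home $i$ names her suspect $v$, draws $\xi$ from a list $\Xi_v$ of questions about homes, and sends $\xi$ together with the blurred sign $\xi(i)$.

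**Theorem 4.** *Suppose that $p$ has spread at most $\kappa$ and that $\pi_i\ge1/(\kappa n)$ for all $i$. There are lists $\Xi_v$ and a linear programming estimator $\hat\theta$, which use neither $p$ nor $\pi$, with the following property. If*

$$\lambda_1\Delta\ \ge\ \frac{C\kappa^3}\varepsilon\Big(\beta+\sqrt{\frac{n^3+\log(1/\delta)}m}\Big)$$

*for a suitable absolute constant $C$, then against every adversary $\operatorname{osc}(\hat\theta-\theta)<\Delta$ with probability at least $1-\delta$.*

## 3 Proofs

### Proof of Theorem 1

We use Theorem 2, which is proved independently below. Put

$$\eta:=\beta+\sqrt{\log(n/\delta)/m},\qquad \Lambda:=2\log\kappa,\qquad x:=\theta-\tilde\theta.$$

Then $\|x\|_\infty\le\Lambda/2$. Since $\lambda\le1/n$, condition (3) gives $m\ge n^2$ when $C$ is large.

For $s\in[0,1]$, let $\mathbf P^s$ be the matrix at $\tilde\theta+sx$. Let $\mu_i(s)$ and $V_i(s)$ be the mean and variance of $x$ under its $i$th row. Differentiating,

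$$\frac{d}{ds}\mathbf P^s_{iv}=\mathbf P^s_{iv}(x_v-\mu_i),\qquad\frac{d^2}{ds^2}\mathbf P^s_{iv}=\mathbf P^s_{iv}\big((x_v-\mu_i)^2-V_i\big).\tag{5}$$

We measure the error of the first round by

$$J:=\frac1m\sum_i\langle\mathbf P_i-\tilde{\mathbf P}_i,x\rangle=\frac1m\sum_i\int_0^1V_i(s)\,ds.$$

*The first round makes $J$ small.* The derivative $V_i'$ is a third central moment, so $|V_i'|\le\Lambda V_i$. Hence

$$\int_0^1V_i\ \ge\ V_i(1)\,\frac{1-e^{-\Lambda}}\Lambda\ \ge\ \frac{V_i(1)}{1+\Lambda}.$$

Thus $J\ge x^\top\Sigma x/(1+\Lambda)$, where $\Sigma:=\frac1m\sum_i(\operatorname{diag}\mathbf P_i-\mathbf P_i\mathbf P_i^\top)$.

Let $t$ and $\tilde t$ be the average rows of $\mathbf P$ and $\tilde{\mathbf P}$. Let $\zeta$ be $t$ minus the first-round frequencies before forgery. Optimality of $\tilde\theta$ gives $\langle\hat t-\tilde t,x\rangle\le0$, so

$$J\le\langle t-\hat t,x\rangle\le\langle\zeta,x\rangle+\beta\Lambda.$$

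Subtracting $J/2$ from both sides,

$$\frac J2\le Z+\beta\Lambda,\qquad Z:=\max_{\|y\|_\infty\le\Lambda/2}\Big\{\langle\zeta,y\rangle-\frac{y^\top\Sigma y}{2(1+\Lambda)}\Big\}.$$

The vector $\zeta$ is centered with covariance $\Sigma/m$, so it lies in the range of $\Sigma$. Maximizing without the constraint gives

$$\mathsf EZ\le\frac{1+\Lambda}2\,\mathsf E[\zeta^\top\Sigma^+\zeta]\le\frac{(1+\Lambda)n}{2m}.$$

One tip changes $Z$ by at most $\Lambda/m$. By McDiarmid's inequality [15], with probability at least $1-\delta/2$ we have $Z\le\mathsf EZ+\Lambda\sqrt{\log(2/\delta)/(2m)}$. Since $n/m\le1/\sqrt m$, this yields

$$J\le C_1\,\eta\log\kappa\tag{6}$$

for an absolute constant $C_1$. From now on we condition on a first round that satisfies (6).

*The bottleneck survives.* On the support of row $i$, the quantity $\log(\mathbf P_{iv}/\tilde{\mathbf P}_{iv})$ equals $x_v$ plus a constant. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ therefore gives

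$$J\ge\frac4m\sum_iH_i^2,\qquad H_i:=\big\|\mathbf P_i^{1/2}-\tilde{\mathbf P}_i^{1/2}\big\|_2,$$

with square roots taken entrywise. For every $S$, changing one factor at a time shows that

$$\Big|\sqrt{\mathbf P_i(S)\mathbf P_i(S^c)}-\sqrt{\tilde{\mathbf P}_i(S)\tilde{\mathbf P}_i(S^c)}\Big|\le\sqrt2\,H_i.$$

The minimum cut $\tilde\lambda$ of the graph $w$ is the bottleneck of $\tilde{\mathbf P}$. By Minkowski's inequality, $\tilde\lambda^{1/2}\ge\lambda^{1/2}-(J/2)^{1/2}$. For large $C$, (3) and (6) give $J\le\lambda/2$, and so $\tilde\lambda\ge\lambda/4$.

*The coefficients are small.* Consider the subspace of functions $(v,\xi)\mapsto\sum_u\xi(u)w_{uv}(y_v-y_u)$, for $y\in\mathbb R^n$, with the norm $\sum_v\mathsf E_\xi|\cdot|$. By Theorem 2, $y_h-y_1$ is a well-defined linear functional on this subspace, of norm at most $C_0/\tilde\lambda$. By the Hahn–Banach theorem, (1) has a solution with

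$$\|\alpha_h\|_\infty\le K:=4C_0/\lambda.$$

*The second round corrects the first.* Before forgery, the message of citizen $i$ satisfies

$$\frac2\rho\,\mathsf E[a\,\alpha_h(v,\xi)]=\sum_{u,v}\mathsf E_\xi[\alpha_h(v,\xi)\xi(u)]\,\big(\mathbf P_{iv}\tilde{\mathbf P}_{iu}-\tilde{\mathbf P}_{iv}\mathbf P_{iu}\big).$$

By (5) and Taylor's formula, $\mathbf P_{iv}=\tilde{\mathbf P}_{iv}(1+x_v-\mu_i(0))+R_{iv}$ with $\sum_v|R_{iv}|\le2\int_0^1V_i$. The decoy cancels the term $\mu_i(0)$:

$$\mathbf P_{iv}\tilde{\mathbf P}_{iu}-\tilde{\mathbf P}_{iv}\mathbf P_{iu}=\tilde{\mathbf P}_{iu}\tilde{\mathbf P}_{iv}(x_v-x_u)+R_{iv}\tilde{\mathbf P}_{iu}-\tilde{\mathbf P}_{iv}R_{iu}.$$

Average over $i$ and use (1). Before forgery, the correction in (2) has mean within $4KJ$ of $x_h-x_1$.

This correction is an average of $m$ independent terms bounded by $2K/\rho$. By Hoeffding's inequality [15], with probability at least $1-\delta/2$ it is within $(2K/\rho)\sqrt{2\log(4n/\delta)/m}$ of its mean for every $h$. Forgery moves it by at most $4K\beta/\rho$. Since $\tilde\theta_h+x_h=\theta_h$, we conclude from (6) that

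$$\max_h|\hat\theta_h-\theta_h+x_1|\le\frac{C_2}\lambda\Big(\frac1\varepsilon+\log\kappa\Big)\eta$$

for an absolute constant $C_2$. This is less than $\Delta/2$ if $C>2C_2$. □

### Proof of Theorem 2

We first organize $V$ into nested districts. We then prove a covering lemma that adds up the contributions of all districts without paying for the depth of the nesting.

**Lemma 1.** *There is an absolute constant $k_0>0$ such that one can compute in polynomial time a tree of subsets of $V$, called districts, with the following properties. The root is $V$, the leaves are the singletons, and each district that is not a leaf is partitioned by its two or more children. If the children of a district are divided into two nonempty groups, the smaller having $s$ members, then the capacity between the groups is at least $k_0\lambda\sqrt s$.*

*Proof.* Scale so that $\lambda=1$. Starting from the singletons, we repeatedly choose a set $U$ of current nodes, make their union a district, and contract it. Every current node has degree at least $1$.

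Write $c[U]$ for the capacity inside $U$, and let $\varphi(s):=s-s^{4/5}$. Call $U$ *dense* if $|U|\ge2$ and $c[U]\ge\varphi(|U|)/2$. The set of all current nodes is dense. Call a cut of $U$ *light* if its smaller side has $s$ nodes and its capacity is less than $s^{4/5}/8$. For $1\le s\le|U|/2$,

$$\varphi(|U|)-\varphi(s)-\varphi(|U|-s)\ge(2-2^{4/5})s^{4/5}\ge s^{4/5}/4.$$

So if a dense set has a light cut, one side $U'$ has $c[U']>\varphi(|U'|)/2$. That side is not a singleton, and hence is dense. A minimal dense set therefore has no light cut. This proves existence with $k_0=1/8$.

For polynomial time, we search for light cuts by the random walk method of [16, 17], and accept a smaller $k_0$. Let $U$ be dense, with $N$ nodes. If $N=2$, it has no light cut and we stop. Otherwise we try to shrink it in two ways.

(A) If a nonempty proper subset $U'$ has $c[U']\ge|U'|/2$, we pass to it. Such a set can be found by submodular minimization.

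(B) If there is none, all capacities in $U$ are below $1$. With $L$ the Laplacian of $U$, the matrix $T:=I-L/(2N)$ is then stochastic and positive semidefinite. We test all threshold cuts of $T^\tau e_v$, for $v\in U$ and $\tau\le\lceil N^2/k_0\rceil$. If one is light, we pass to a dense side.

Suppose that neither step applies, and yet some $S$ with $1\le s=|S|\le N/2$ has cut capacity below $k_0\sqrt s$. Put $z:=\mathbf 1_S-(s/N)\mathbf 1$ and $\tau:=\lceil N\sqrt s/k_0\rceil$. For small $k_0$, Jensen's inequality gives

$$z^\top T^\tau z\ge\frac s2\Big(1-\frac{k_0}{N\sqrt s}\Big)^\tau\ge\frac s8.$$

So for some $v\in S$, the vector $f:=T^\tau(e_v-\mathbf 1/N)$ has $\langle f,\mathbf 1_S\rangle\ge1/8$. It has mean zero, $\|f\|_1\le2$ and $\|f\|_2^2\ge1/(64s)$. The numbers $(e_v-\mathbf 1/N)^\top T^k(e_v-\mathbf 1/N)$ are log-convex in $k$ and at most $1$. Therefore $f^\top Tf/\|f\|_2^2\ge(64s)^{-1/(2\tau)}$, which gives

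$$f^\top Lf/\|f\|_2^2\le k_0\log(64s)/\sqrt s.$$

Subtract a median from $f$. This does not increase its $\ell_1$ norm or decrease its $\ell_2$ norm. Let $f_1$ be the positive or the negative part of the result, whichever is larger in $\ell_2$, and let $y:=(f_1-\|f_1\|_2^2/8)_+$. Then $\|y\|_2^2\ge\|f_1\|_2^2/2\ge\|f\|_2^2/4$, and the support of $y$ has at most $\min(N/2,2048s)$ nodes. Also $y^\top Ly\le f^\top Lf$, so

$$q:=y^\top Ly/\|y\|_2^2=O(k_0s^{-2/5}).$$

Since (A) does not apply, integrating over level sets gives $\sum_{\{u,v\}}c_{uv}\min(y_u,y_v)^2\le\|y\|_2^2/2$. The identity $|y_u^2-y_v^2|=(y_u-y_v)^2+2|y_u-y_v|\min(y_u,y_v)$ and Cauchy–Schwarz now give

$$\sum_{\{u,v\}}c_{uv}|y_u^2-y_v^2|\le(q+\sqrt{2q})\,\|y\|_2^2.$$

Hence some nonempty level set $S'$ in the support of $y$ has cut capacity at most $(q+\sqrt{2q})|S'|=O(\sqrt{k_0})\,|S'|^{4/5}$. For small $k_0$ this is a light threshold cut of $T^\tau e_v$, a contradiction. Each step shrinks $U$, so the search ends in polynomial time. □

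The next lemma is a weak-type estimate in the spirit of Fefferman and Stein [18]. We prove it directly.

**Lemma 2.** *Let $x\in\mathbb R^V$. For $\sigma$ in a finite set, let $t_\sigma\in\mathbb R$ and $\omega_\sigma:V\to[0,\infty)$, and put*

$$d_\sigma(z):=\sum_v\omega_\sigma(v)\,\mathbf 1\{t_\sigma<z\le x_v\}.$$

*For $k>0$, the set $E:=\{z:\sum_\sigma d_\sigma(z)^2\ge k^2\}$ has length*

$$|E|\le\frac3k\sum_v\Big(\sum_\sigma\omega_\sigma(v)^2(x_v-t_\sigma)_+^2\Big)^{1/2}.$$

*Proof.* Choose caps $a_\sigma\ge0$ that minimize $\sum_\sigma a_\sigma^2$, subject to the condition that the functions $f_\sigma:=\min(d_\sigma,a_\sigma)$ satisfy $\sum_\sigma f_\sigma^2\ge k^2$ on $E$. A minimizer exists by compactness. We claim that

$$\sum_\sigma f_\sigma(y)^2\le2k^2\qquad\text{for every }y\in\mathbb R.\tag{7}$$

Consider the intervals $\{z:d_\sigma(z)^2>\tau\}$, indexed by $\sigma$ and by $\tau\in(0,a_\sigma^2)$ with Lebesgue measure. The mass of those containing $z$ is $\sum_\sigma f_\sigma(z)^2$.

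Suppose that (7) fails at $y$. Among the intervals containing $y$, keep a mass $k^2$ that reaches farthest left and a mass $k^2$ that reaches farthest right. Discard the other intervals containing $y$, which have positive mass. A point of a discarded interval lies in every member of one of the two kept families. So every point of $E$ is still covered with mass at least $k^2$.

Let $b_\sigma^2$ be the surviving mass with index $\sigma$. These intervals cover $z$ with mass at most $\min(d_\sigma(z),b_\sigma)^2$. The caps $b_\sigma$ are thus feasible and have a smaller sum of squares. This contradiction proves (7).

Each $f_\sigma$ vanishes up to $t_\sigma$, and after $t_\sigma$ it is a left-continuous step function that decreases to zero. At a point $y>t_\sigma$ it drops by at most $\sum_{v:x_v=y}\omega_\sigma(v)$. Its square drops by at most $2f_\sigma(y)$ times this amount. Hence

$$k^2|E|\le\sum_\sigma\int f_\sigma^2\le2\sum_v\sum_\sigma f_\sigma(x_v)\,\omega_\sigma(v)\,(x_v-t_\sigma)_+.$$

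Apply Cauchy–Schwarz in $\sigma$, then (7) at $y=x_v$, and use $2\sqrt2<3$. □

*The questions.* Fix $v$. Its *fine cells* are the districts that do not contain $v$ but whose parents do. Its *coarse cells* are obtained by merging the fine cells with a common parent. Both families partition $V\setminus\{v\}$.

To draw $\xi\in\Xi_v$, choose one of the two partitions by a fair coin, give its cells four-wise independent uniform signs, and set $\xi(v)=1$. Such signs exist on an explicit uniform space of size $O(|V|^2)$ [19].

For a district $B$, let $g_B(v):=\sum_{u\in B}w_{uv}(x_v-x_u)$ if $B$ is a fine cell of $v$, and let $g_B(v):=0$ otherwise. Let $\bar g_A(v)$ be the sum of $g_B(v)$ over the children $B$ of $A$.

A sum $X$ with four-wise independent signs satisfies $\mathsf EX^4\le3(\mathsf EX^2)^2$, so Hölder's inequality gives $\mathsf E|X|\ge(\mathsf EX^2/3)^{1/2}$. The term of $v$ in (4) is therefore at least $(\|g(v)\|_2+\|\bar g(v)\|_2)/(2\sqrt3)$. It suffices to prove

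$$\operatorname{osc}(x)\le\frac{240}{k_0\lambda}\sum_v\big(\|g(v)\|_2+\|\bar g(v)\|_2\big).\tag{8}$$

*Thresholds.* Let $z\in(\min x,\max x)$ be different from every $x_v$. Choose a minimal district $A(z)$ on which $x$ takes values on both sides of $z$. Each of its children lies entirely below or entirely above $z$. Let $s(z)$ be the number of children below, and call $z$ *low* if these are at most half of the children. We will bound the length of the set of low thresholds by half the right side of (8). The same argument applied to $-x$ covers the other thresholds.

Say that a low $z$ has *type* $(A,j)$ if $A(z)=A$ and $2^j\le s(z)<2^{j+1}$. For the thresholds of one type, the sets of children below $z$ are nested. Let $\mathcal B_{A,j}$ be the largest of them, and let $D_{A,j}$ be the union of the other children of $A$. Then $|\mathcal B_{A,j}|<2^{j+1}$, and $D_{A,j}$ lies above every threshold of this type.

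*Sources.* We apply Lemma 2 to two kinds of indices $\sigma$. Each has a set $U_\sigma$ and weights $\omega_\sigma(u,v)$, which are zero unless specified.

- For each district $B$ with parent $A$, take $U_\sigma=B$ and $\omega_\sigma(u,v)=w_{uv}$ for $u\in B$, $v\in A\setminus B$.
- For each type $(A,j)$ that occurs, take $U_\sigma=D_{A,j}$ and $\omega_\sigma(u,v)=2^{-j/2}w_{uv}$ for $u\in D_{A,j}$, $v\in A\setminus D_{A,j}$.

Put

$$t_\sigma:=\max_{u\in U_\sigma}x_u,\qquad\omega_\sigma(v):=\sum_u\omega_\sigma(u,v),\qquad\gamma_\sigma(v):=\sum_u\omega_\sigma(u,v)(x_v-x_u).$$

When $x_v>t_\sigma$, all terms of the last sum are nonnegative. Thus

$$\omega_\sigma(v)(x_v-t_\sigma)_+\le|\gamma_\sigma(v)|.\tag{9}$$

For the first kind of index, $\gamma_B(v)=g_B(v)$. For the second,

$$|\gamma_{A,j}(v)|\le2^{-j/2}|\bar g_A(v)|+2^{-j/2}\sum_{B\in\mathcal B_{A,j}}|g_B(v)|.$$

Sort the numbers $|g_B(v)|$ over the children of $A$ in decreasing order. Divide them into blocks of sizes $1,2,4,\dots$, with $\ell_2$ norms $b_0,b_1,\dots$. The last term above is at most $\sum_{i\le j}2^{(i-j)/2}b_i$. By Young's convolution inequality, its $\ell_2$ norm in $j$ is at most $4\|b\|_2$. Summing squares over $A$, we obtain

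$$\|\gamma(v)\|_2\le5\big(\|g(v)\|_2+\|\bar g(v)\|_2\big).\tag{10}$$

*Every low threshold is covered.* Let $d_\sigma^+$ be the function of Lemma 2, and define its mirror image

$$d^-_\sigma(z):=\sum_v\omega_\sigma(v)\,\mathbf 1\Big\{x_v\le z<\min_{u\in U_\sigma}x_u\Big\}.$$

Write $d:=d^++d^-$. Take $z$ of type $(A,j)$, and an ordered pair $(u,v)$ in $A$ on opposite sides of $z$. If $u$ lies in a child $B\in\mathcal B_{A,j}$, then $w_{uv}$ is counted in $d_B(z)$. Otherwise $u\in D_{A,j}$ and $v$ is below $z$, so $w_{uv}$ is counted in $2^{j/2}d_{A,j}(z)$. Since $w_{uv}+w_{vu}\ge c_{uv}$, Lemma 1 and Cauchy–Schwarz give

$$k_0\lambda\sqrt{s(z)}\ \le\sum_{B\in\mathcal B_{A,j}}d_B(z)+2^{j/2}d_{A,j}(z)\ \le\ \sqrt{3s(z)}\,\|d(z)\|_2.$$

So $\|d^+(z)\|_2$ or $\|d^-(z)\|_2$ is at least $k:=k_0\lambda/4$. By Lemma 2, (9) and their mirror images, the low thresholds have total length at most $(6/k)\sum_v\|\gamma(v)\|_2$. By (10), this is at most half the right side of (8). □

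### Proof of Theorem 3

(a) Let $S$ attain $\lambda_1$, and choose $a\in S$ and $b\notin S$. Put $\theta_a=2\Delta$, $\theta_b=\Delta$, and $\theta_v=0$ elsewhere. Obtain $\theta'$ by adding $2\Delta$ on $S^c$. This is a $\Delta$-pair, because $e^{3\Delta}<2$.

The total variation distance between $\mathbf P_i$ and $\mathbf P_i'$ is at most

$$(e^{2\Delta}-1)\,\mathbf P_i(S)\mathbf P_i(S^c)\le\tfrac52\Delta\,\mathbf P_i(S)\mathbf P_i(S^c).$$

The average of $\mathbf P_i(S)\mathbf P_i(S^c)$ is at most $e^{4\Delta}\lambda_1$. We can therefore couple the tips under $p$ and $p'$ so that at most $12\lambda_1\Delta m$ of them differ in expectation, over both rounds.

Under $p$, the adversary substitutes the coupled tips until its budget runs out. By Markov's inequality, the budget is insufficient with probability at most $1/3$. Under $p'$, it does nothing. The two observed laws are within $1/3$ in total variation, so the two error probabilities add up to at least $2/3$.

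(b) Let $\ell:=\lfloor n/2\rfloor-2\ge n/4$. Put $\theta_0=\Delta$, $\theta_{\ell+2}=2\Delta$, and $\theta_v=0$ elsewhere. Let $x$ equal $2\Delta$ within distance $1$ of house $0$, decrease linearly to $0$ at distance $\ell+1$, and vanish beyond. Then $\theta$ and $\theta':=\theta+x$ form a $\Delta$-pair.

Only the $2\ell$ groups of citizens on the two slopes of $x$ behave differently under $\theta'$. Their probability of suspecting the house nearer to $0$ rises from $1/2$ to $1/2+\nu$, where $\nu\le\Delta/(2\ell)$. These changes cancel at every house except the four ends of the slopes. So the average rows $t,t'$ satisfy

$$\|t-t'\|_1=\frac{4\nu}n,\qquad\text{while}\qquad\frac1m\sum_i\|\mathbf P_i-\mathbf P_i'\|_1=\frac{4\ell\nu}n.$$

Fix a round and the messages received before it. Let $M$ and $M'$ be the average laws of a message under $p$ and $p'$. Given a named house $v$, every possible law of the label is within $2\varepsilon$ in $\ell_1$ of a fixed law that depends only on $v$. The decoys have the same law in both cases. Hence

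$$\frac12\|M-M'\|_1\le\frac12\Big(\frac{4\nu}n+2\varepsilon\,\frac{4\ell\nu}n\Big)\le\frac\Delta n\Big(\frac4n+2\varepsilon\Big)<\beta.$$

Under $p$, the adversary simulates the round under $p'$ and edits the real list into the simulated one. The number of possible messages is bounded. By Chebyshev's inequality, the edit needs at most $\beta m$ replacements with probability tending to $1$, uniformly over the earlier messages. The two observed laws thus merge as $m\to\infty$, and we conclude as in (a).

(c) Each of the $4\ell m/n$ tips from the slopes contributes $\log\cosh(\Delta/\ell)\le\Delta^2/(2\ell^2)$ to the Kullback–Leibler divergence. The total is at most $8m\Delta^2/n^2$. By the Bretagnolle–Huber inequality [20], the two error probabilities add up to at least $\frac12e^{-\mathrm{KL}}$. □

### Proof of Theorem 4

Let $Q_{iv}:=\mathbf G_{iv}/(n\sum_u\mathbf G_{iu})$, viewed as capacities on the bipartite graph of homes and houses. A cut that separates some houses has capacity at least $\lambda_1$. Any other cut separates a home from all houses, and has capacity at least $1/n\ge\lambda_1$. We take the lists of Theorem 2 for the capacities $Q/\kappa^2$.

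A tip comes from home $i$ and names house $v$ with probability $W_{iv}=Q_{iv}r_i/s_v$, where

$$s_v:=\frac{\max p}{p_v}\in[1,\kappa],\qquad r_i:=\frac{\pi_i}{\sum_vQ_{iv}/s_v}\ge\frac1\kappa.$$

For any $r,s$ satisfying these bounds, the same formula gives $W\ge Q/\kappa^2$, and we define

$$M_{r,s}(v,\xi,a):=\frac1{|\Xi_v|}\sum_iW_{iv}\,\frac{1+a\rho\,\xi(i)}2.$$

At the true parameters this is the law $M$ of a message. Let $\hat M$ be the received frequencies, and let $(r',s')$ minimize

$$\sum_{v,\xi,a}s_v\,\big|\hat M(v,\xi,a)-M_{r,s}(v,\xi,a)\big|$$

subject to the bounds. This is a linear program, because $s_vM_{r,s}(v,\xi,a)$ is linear in $r$ and does not depend on $s$. Set $\hat\theta_v:=-\log s_v'$, and let $W'$ and $M'$ correspond to $(r',s')$.

Comparing with the true parameters gives $\|\hat M-M'\|_1\le\kappa\|\hat M-M\|_1$. Hence $\|M'-M\|_1\le2\kappa\|\hat M-M\|_1$.

Put $x_v:=\log(s_v/s_v')$ for houses and $x_i:=\log(r_i/r_i')$ for homes. By the mean value theorem, $W'_{iv}-W_{iv}=w_{iv}(x_v-x_i)$ with $w_{iv}\ge Q_{iv}/\kappa^2$. Set all other weights, including $w_{vi}$, to zero. Theorem 2 gives

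$$\operatorname{osc}(\hat\theta-\theta)\le\operatorname{osc}(x)\le\frac{C_0\kappa^2}{\lambda_1}\sum_v\mathsf E_\xi\Big|\sum_i\xi(i)(W'_{iv}-W_{iv})\Big|\le\frac{C_0\kappa^2}{\rho\lambda_1}\|M'-M\|_1.$$

There are $O(n^3)$ possible messages. By Cauchy–Schwarz and McDiarmid's inequality, with probability at least $1-\delta$,

$$\|\hat M-M\|_1\le2\beta+O\big(\sqrt{n^3/m}\big)+\sqrt{2\log(1/\delta)/m}.$$

Combining these bounds proves the theorem. □

## 4 Examples

We illustrate the results analytically, with spread at most $2$ and $\Delta\le1/5$.

(a) **Constant geography.** Every citizen sees every house equally, and $\lambda$ has order $1/n$. Plurality already withstands a forged fraction of order $\Delta/n$ [1]. Theorem 3(a) shows that signatures would gain only a constant factor.

(b) **The ring.** Only a fraction $2/n$ of the citizens can see $h_\star$. By Theorem 3(b), a forged fraction of order $\Delta/n^2$ defeats plain tips, however many are collected. The adversary imitates a slow drift in suspiciousness, and essentially pays only at its ends. With the extra bit it must pay all along the drift, and Theorem 1 raises the tolerance to order $\varepsilon\Delta/n$.

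(c) **Two towns.** Take two cliques of $n/2$ vertices, with weight $4/n$ on each inner edge and $4/n^2$ on each edge between them. The minimum cut is $1$. Let $x$ be the indicator of one clique. If the questions gave independent signs to individual vertices, the sum in (4) would be $O(n^{-1/2})$. The districts prevent this cancellation by giving many weak links a common sign.

## 5 Conclusions and Discussion

For a known geography, bounded spread and a fixed privacy level, anonymous tips can be made as resistant to forgery as signed tips, up to a constant factor. In both cases the tolerable share of forgeries has the order of the margin times the minimum cut. We close with three remarks.

**Sufficiency and Robustness.** When the population of callers is known and nobody lies, the tally is a sufficient statistic, so names carry no further information about $p$. On the ring, discarding them nevertheless costs a factor of order $n$ in robustness. The private bit supplies a consistency check that the tally lacks.

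**What Is Revealed.** Our privacy guarantee is relative to the named house. If only one citizen can see a house, naming it identifies her, as it does with an ordinary anonymous tip. Given the named house, her answer changes the odds between any two possible callers by a factor of at most $e^\varepsilon$.

**Open Problems.** We do not know whether the term $\log\kappa$ in (3) is needed, or whether one round without decoys can match Theorem 1 for every $\mathbf G$. The number of tips in Theorem 4 is probably not optimal. Finally, both of our estimators require $\mathbf G$. Since (4) holds for all weights above the capacities, the questions can be designed from a rough map, but we have not shown that the final estimate can be computed from one.
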